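# Break-up of optimal ship forms based on Michell's formula for small viscous drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the thin ship which minimizes the sum of Michell's wave resistance and of the linearized viscous resistance, for a given speed, a given displacement and a given bound on the draft. The support of the hull is unknown, and its area is penalized instead of being prescribed. For a finite draft, an optimal hull exists. We prove that, whatever the speed and the displacement, every optimal hull is disconnected once the viscous drag coefficient $C_F$ is small enough. The ship is then preceded and followed by at least $c\log(1/C_F)$ detached bulbs. These bulbs are fully submerged and nearly circular, and their size is $C_F^{1/4}$ up to an arbitrarily small power of $C_F$. For an unlimited draft, optimal hulls, if they exist, have a number of such bulbs which tends to infinity as $C_F\to0$. In both cases, for small $C_F$, the resistance has no minimizer among connected hulls.

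## 1. Introduction

This paper deals with the topology of the hulls which minimize the resistance of calm water at constant speed. We use the thin ship model, in which the resistance is Michell's integral [13] plus a viscous term proportional to the linearized wetted area. The half hull is the graph of a nonnegative function, whose support is the longitudinal section of the ship.

When the support is fixed, the problem is convex. Its well-posedness goes back to Krein and Sizov (see [14]), and computations produce bulbous bows [7]. The cancellation of the bow wave by a submerged bulb was studied by Wigley [16], Inui [8] and Yim [17]. Krein also showed that a ship of finite size always makes waves, whereas an infinitely long one need not (see [10]).

Dambrine and Pierre [5, 6] made the support an unknown. They proved existence in a bounding box, continuity with respect to the speed, and convergence to a half disc at large speeds. Numerically, they found protruding bulbs at moderate speeds and sinking domains at intermediate speeds. Their algorithm deforms a connected initial domain, so it looks for a ship in one piece. To our knowledge, it was not known whether an optimal ship is in one piece.

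We show that it is not, *at any speed*, if the drag coefficient is small. Let $U$ be the speed and $g$ the gravity. We fix $U$, the displacement, a finite bound on the draft and a small exponent $\gamma>0$. For $C_F$ small enough, every optimal hull has at least $c\log(1/C_F)$ detached components ahead of almost all of its volume, and as many astern (Theorem 6.5). These components are submerged and nearly circular, with a radius between $C_F^{1/4+\gamma}U^2/g$ and $C_F^{1/4-\gamma}U^2/g$. If the draft is unlimited, either there is no optimal hull or the optimal hull breaks up into many such components (Theorem 7.3). As a consequence, there is no best connected ship for small $C_F$ (Corollary 7.4).

Two restrictions should be kept in mind. First, we keep the area of the support in the resistance instead of prescribing it. Our minimizers solve the problem of [5, 6] for their own area (Remark 2.1), but we do not claim that every area arises in this way. Second, the threshold on $C_F$ depends on the data and is not explicit, so we assert nothing about the values used in the simulations of [6].

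Fragmentation is well known in liquid drop models [1, 9], where a positive repulsive kernel splits a large mass. The mechanism here is different. Michell's kernel oscillates, the pieces stay at a finite distance from each other, and the fragments carry a vanishing part of the volume.

The problem is formulated in Section 2, and existence for a finite draft is proved in Section 3. In Section 4, we show that the waves of an optimal hull have an amplitude of at most about $C_F^{3/4}$, since otherwise it would pay to add a bulb. Section 5 contains the main estimate: the foremost part of the hull has too little energy to be connected below the surface, or to stay close to the surface. In Section 6, we show that this part is nevertheless long, because a nearly waveless hull cannot end abruptly. Section 7 treats the unlimited draft.

Several tools are borrowed. The Gaussian reformulation of Michell's integral appears in the proof of Krein's theorem in [6, Theorem 3.3]. The continuity and nondegeneracy arguments follow Alt and Caffarelli [2] and De Giorgi. We also use Widman's hole-filling [15], and we test high-pass functions against positive band-limited ones, as in [11].

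## 2. Formulation of the shape optimization problem

### 2.1. The nondimensional problem

We write $\Omega_u=\{u\neq0\}$ and $w(\lambda)=\lambda^4/\sqrt{\lambda^2-1}$. In [6, Section 2.3], a hull is a nonnegative function $\bar u\in H^1(\mathbb R^2)$, even in $z$. Its total resistance is proportional to
$$\Lambda|\Omega_{\bar u}|+\int_{\mathbb R^2}|\nabla\bar u|^2+\frac{4\alpha^4}{\pi C_F}\int_1^\infty\Big|\int_{\mathbb R^2}\bar u\,e^{-i\lambda\alpha x-\lambda^2\alpha|z|}dxdz\Big|^2w(\lambda)\,d\lambda,\tag{2.1}$$
where $\alpha=g/U^2$ and $\Lambda=2$. We allow any fixed $\Lambda>0$, so that the slopes of the hull can be scaled down at will. We set
$$\bar u(x,z)=\sqrt\Lambda\,\alpha^{-1}u(\alpha x,\alpha|z|),\qquad\varepsilon=\pi C_F/8.$$
The function $u$ is defined on $\mathbb H=\mathbb R\times(0,\infty)$, and $z$ is now the *depth*. The quantity (2.1) equals $2\Lambda\alpha^{-2}\mathcal J(u)$, where
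$$\mathcal J(u)=e(u)+\varepsilon^{-1}W(u),\qquad e(u;Q)=\int_Q|\nabla u|^2+|\Omega_u\cap Q|,\qquad e(u)=e(u;\mathbb H),$$
$$W(u)=\int_1^\infty|T_u(\lambda)|^2w(\lambda)\,d\lambda,\qquad T_u(\lambda)=\int_{\mathbb H}u\,e^{-i\lambda x-\lambda^2z}dxdz.$$

Let $V>0$ be the volume, let $T\in(0,\infty]$ be the maximal draft, and let $\Sigma=\mathbb R\times(0,T)$. We denote by $\mathcal H$ the set of nonnegative $u\in H^1(\mathbb H)$ such that $|\Omega_u|<\infty$ and $u=0$ a.e. outside $\Sigma$. The problem reads
$$(\mathcal Q)\qquad\text{Minimize }\mathcal J(u)\text{ among all }u\in\mathcal H\text{ such that }\int_{\mathbb H}u=V.$$
It is invariant under horizontal translations and under $x\mapsto-x$.

**Remark 2.1.** A solution of $(\mathcal Q)$ also minimizes the Dirichlet energy plus the wave resistance among the admissible hulls whose support has no larger area. If $T<\infty$, its support is bounded (Lemma 3.2). After normalization, it therefore solves problem $(\mathcal P_D^+)$ of [6] for every long enough rectangular box $D$ of the given draft.

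### 2.2. Functional inequalities

Let $v\in H^1(\mathbb R^2)$ be nonnegative, with $\int v=\mu$ and $|\Omega_v|=a$. The Saint-Venant inequality [6, Theorem 3.1] gives
$$\int|\nabla v|^2+a\ \ge\ \frac{8\pi\mu^2}{a^2}+a\ \ge\ \sigma\mu^{2/3},\qquad\sigma=\tfrac32(16\pi)^{1/3}.\tag{2.2}$$
Both inequalities are equalities for a paraboloid on a disc of area $(16\pi)^{1/3}\mu^{2/3}$, which we call the *optimal paraboloid*. We also need the quantitative version proved in [4]. If $\omega$ is open with finite measure and $0\ne v\in H^1_0(\omega)$, then
$$\frac1{8\pi}-\frac{(\int v)^2}{|\omega|^2\int|\nabla v|^2}\ \ge\ c\,\min_B\frac{|\omega\triangle B|^2}{|\omega|^2},\tag{2.3}$$
where $B$ runs over the discs of area $|\omega|$.

Let $u\in\mathcal H$, let $Q\subset\mathbb H$ be a disc or a square, and let $y=e(u;Q)$. If $y\le|Q|/2$, the Sobolev-Poincaré inequality $\|u\|_{L^2(Q)}\le C\|\nabla u\|_{L^1(Q)}$ and the Cauchy-Schwarz inequality yield
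$$\|u\|_{L^2(Q)}\le Cy,\qquad\|u\|_{L^1(Q)}\le Cy^{3/2}.\tag{2.4}$$
By tiling, this also holds for a vertical slab of width at least $1$ if $y\le1/2$. Under the same assumptions, let $0\le\zeta\le1$ vanish outside $Q$, with $\zeta=1$ on $Q'\subset Q$ and $|\nabla\zeta|\le1/\ell$. Then
$$e(u)-e(u-\zeta u)\ \ge\ e(u;Q')-C\ell^{-1}y^{3/2}-C\ell^{-2}y^2.\tag{2.5}$$

Finally, we recall De Giorgi's lemma. If $y_{k+1}\le C4^ky_k^{1+\theta}$ with $\theta>0$, and if $y_0$ is small in terms of $C$ and $\theta$, then $y_k\to0$.

### 2.3. Michell's integral and the heat equation

Let $\hat f(\lambda)=\int fe^{-i\lambda x}dx$ and $G_z(x)=(4\pi z)^{-1/2}e^{-x^2/4z}$. For $p\in L^1(\mathbb H)$, we set
$$Sp=\int_0^\infty G_z*p(\cdot,z)\,dz,\qquad\text{so that}\quad\widehat{Sp}=T_p,\quad\|Sp\|_1\le\|p\|_1.$$
Then $W(p)=\mathcal B(Sp,Sp)$, where $\mathcal B(f,g)=\operatorname{Re}\int_1^\infty\hat f\,\overline{\hat g}\,w\,d\lambda$. By splitting the frequencies, we get
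$$|\mathcal B(f,g)|\le C\|f\|_1\|g\|_1+C\|f\|_{H^s}\|g\|_{H^{3-s}},\tag{2.6}$$
$$\|f\|_{H^s}\le C\|f\|_1^{1-\theta}\|f\|_{H^t}^\theta,\qquad0\le s<t,\quad\theta=\frac{2s+1}{2t+1}.\tag{2.7}$$
If $\hat p$ is the Fourier transform of $p$ in $x$, then $|\lambda|^5|T_p|^2\le|\lambda|\sup_z|\hat p|^2\le2\|\lambda\hat p\|_{L^2_z}\|\partial_z\hat p\|_{L^2_z}$. Hence
$$\|Sp\|_{H^{5/2}}\le C(\|p\|_1+\|\nabla p\|_2).\tag{2.8}$$

The *wave potential* of $u$ is
$$\Phi(x,z)=\varepsilon^{-1}\operatorname{Re}\int_1^\infty T_u(\lambda)e^{i\lambda x-\lambda^2z}w(\lambda)\,d\lambda\qquad(z>0).$$
It satisfies $\Phi(\cdot,z+t)=G_t*\Phi(\cdot,z)$. If $p$ is supported in $\{z\ge d\}$ with $0<d\le1$, then
$$\varepsilon^{-1}\mathcal B(Su,Sp)=\int\Phi p,\qquad W(p)\le Cd^{-2}\|p\|_1^2.\tag{2.9}$$

We fix two auxiliary functions. The first is an even function $\beta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. The second is a Schwartz function $\psi\ge0$ such that $\psi\ge1$ on $[0,1]$ and $\operatorname{supp}\hat\psi\subset(-1,1)$. One can take $\psi=\phi^2$, where $\hat\phi\in C_c^\infty(-\frac12,\frac12)$ is even, nonnegative and large.

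## 3. Existence of an optimal hull

### 3.1. First properties of minimizers

**Lemma 3.1.** *Let $u$ solve $(\mathcal Q)$ and let $K=2\mathcal J(u)/V$. For every $v\in\mathcal H$, with $p=u-v$, we have*
$$e(u)\le e(v)-2\varepsilon^{-1}\mathcal B(Su,Sp)+\varepsilon^{-1}W(p)+K\|p\|_1.\tag{3.1}$$
*Moreover, $u$ is continuous in $\Sigma$.*

*Proof.* Let $V'=\int v$. We compare $u$ with $Vv/V'$, the case $v=0$ being trivial. If $V'\ge V$, we get $\mathcal J(v)\ge\mathcal J(u)$. Otherwise, we get $\mathcal J(v)\ge(V'/V)^2\mathcal J(u)\ge\mathcal J(u)-K(V-V')$. This proves (3.1).

Let now $v$ be the harmonic replacement of $u$ in a disc $B_\rho\subset\Sigma\cap\{z>d\}$ with $\rho\le1$. Then $\|p\|_1\le C\rho^2\|\nabla u\|_2$. Hence (3.1) and (2.9) give $\|\nabla p\|_2^2\le C\rho^2$, where $C$ depends on $u$, $\varepsilon$ and $d$. Since $|\nabla v|^2$ is subharmonic, the quantity $\rho^{-1}\|\nabla u\|_{L^2(B_\rho)}$ increases by at most a constant when $\rho$ is halved. By Morrey's lemma, $u$ is locally Hölder continuous. □

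From now on, $\Omega_u$ is regarded as an open subset of $\Sigma$.

**Lemma 3.2.** *A solution $u$ of $(\mathcal Q)$ vanishes outside a finite union of vertical slabs of width $2$. Their number is bounded in terms of $\varepsilon$, $V$ and an upper bound on $\mathcal J(u)$.*

*Proof.* For $i\in\mathbb Z$, let $Q_k=\{|x-i|<1+2^{-k}\}$ and $y_k=e(u;Q_k)$, and assume that $y_0\le1/2$. Let $p=\zeta u$, where $\zeta$ is a cut-off between $Q_{k+1}$ and $Q_k$. By (2.4), $\|p\|_1\le Cy_k^{3/2}$ and $\|\nabla p\|_2\le C2^ky_k^{1/2}$. By (2.7) and (2.8),
$$\|Sp\|_{H^{1/2}}\le C2^ky_k^{7/6},\qquad\|Sp\|_{H^{3/2}}^2\le C4^ky_k^{5/3},\qquad\|Su\|_{H^{5/2}}\le C.$$
Thus (2.5), (2.6) and (3.1) give $y_{k+1}\le C4^ky_k^{7/6}$. If $y_0$ is below a fixed threshold, it follows that $u=0$ for $|x-i|<1$. The sum over $i$ of the numbers $y_0$ is at most $4e(u)$, and the claim follows. □

### 3.2. The case of a finite draft

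**Theorem 3.3.** *If $T<\infty$, problem $(\mathcal Q)$ has a solution for all $V>0$ and $\varepsilon>0$.*

*Proof.* The direct method provides a minimizer $u_n$ under the additional constraint that the hull vanishes for $|x|>n$. By truncating any competitor, we see that $\mathcal J(u_n)$ decreases to the infimum $j$ of $(\mathcal Q)$.

The proof of Lemma 3.2 applies to $u_n$. Up to a subsequence, $u_n$ is therefore the sum of a fixed number of translates of functions $u_n^i$ supported in a fixed box, and the distances between these translates tend to infinity. We may assume that $u_n^i\to u^i$ weakly in $H^1$ and a.e., hence in $L^1$. By (2.6)-(2.8), $W(u_n^i-u^i)\to0$. The cross terms in $W(u_n)$ then tend to $0$ by the Riemann-Lebesgue lemma. We obtain
$$\sum_i\mathcal J(u^i)\le j,\qquad\sum_i\int u^i=V.$$

It remains to assemble the pieces. Let $I(\xi)=\mathcal B(Su^1,Su^2(\cdot-\xi))$. This bounded function contains only frequencies $|\lambda|\ge1$, so
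$$\int_{\mathbb R}I(\xi)(\xi/R)^{2k}\psi(\xi)\,d\xi=0\qquad\text{for all }R>0,\ k\in\mathbb N.$$
The function $\psi$ is analytic, hence positive a.e. If $I$ were positive on $\{|\xi|\ge R\}$, the integral would tend to $+\infty$ with $k$. Therefore $I(\xi)\le0$ for arbitrarily large $|\xi|$.

For such a $\xi$, the supports of $u^1$ and $u^2(\cdot-\xi)$ are disjoint and $\mathcal J(u^1+u^2(\cdot-\xi))\le\mathcal J(u^1)+\mathcal J(u^2)$. Adding the other pieces one at a time, we obtain a solution. □

## 4. The waves of an optimal hull

In the rest of the paper, $V$ and $T$ are fixed, $\varepsilon$ is small, and $u$ is any solution of $(\mathcal Q)$. We fix $\eta\in(0,10^{-4}]$ and we set
$$L=\log(1/\varepsilon),\qquad d=\varepsilon^{15\eta},\qquad r=\varepsilon^{1/4+46\eta},\qquad d_0=\tfrac12\min(1,T).$$
We write $a\lessapprox b$ if, for every $t>0$, we have $a\le C_t\varepsilon^{-t}b$ for small $\varepsilon$, uniformly in $u$. We write $O^*(b)$ for a quantity whose modulus is $\lessapprox b$.

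We first note that
$$\mathcal J(u)\lessapprox1,\qquad K\lessapprox1.\tag{4.1}$$
Indeed, a smooth compactly supported competitor $v=\ell^{-1}v_1(x/\ell)v_2(z)$ with $\ell\ge1$ satisfies $e(v)\le C\ell$ and $W(v)\le C_N\ell^{-N}$ for all $N$. It suffices to take $\ell=\varepsilon^{-t}$.

**Lemma 4.1.** *Uniformly for $\varepsilon^{1/5}\le h\le d_0$, we have $\sup_{z\ge h}|\Phi|\lessapprox\varepsilon^{-1/4}h^{-3}$.*

*Proof.* By the Cauchy-Schwarz inequality and (4.1), $|\nabla\Phi|\lessapprox\varepsilon^{-1/2}h^{-2}$ in $\{z\ge h/8\}$. Let $\rho=\varepsilon^{1/4}$, and let $Y$ be a point whose depth lies in $[h/4,h/2]$. We use (3.1) and (2.9) with $v=u+(\rho-|\cdot-Y|)^+$. The added cone has volume $\pi\rho^3/3$, and
$$e(v)-e(u)\le2\pi\rho^2+2\sqrt\pi\rho\,\|\nabla u\|_{L^2(B_\rho(Y))}.$$
Dividing by the volume and using the gradient bound, we find
$$\Phi^-(Y)\le O^*(\rho^{-1}h^{-2})+C\Theta(Y),\qquad\Theta(Y)=\rho^{-2}\|\nabla u\|_{L^2(B_\rho(Y))}.$$
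By Fubini's theorem, $\int\Theta^2dY\le\pi\rho^{-2}e(u)$. We can thus choose $z_0\in[h/4,h/2]$ such that $\|\Theta(\cdot,z_0)\|_{L^2(\mathbb R)}\lessapprox\rho^{-1}h^{-1/2}$.

The function $\Phi(\cdot,z_0)$ is orthogonal to every translate of $\psi$. Hence, for all $x_0$,
$$\int_{x_0}^{x_0+1}|\Phi(x,z_0)|\,dx\le2\int_{\mathbb R}\Phi^-(x,z_0)\psi(x-x_0)\,dx\lessapprox\rho^{-1}h^{-2}.$$
For $z\ge h$, convolution with $G_{z-z_0}$ turns this into a pointwise bound, at the cost of a factor $Ch^{-1/2}$. □

In particular, $K+2\sup_{z\ge d}|\Phi|\le1/r$ for small $\varepsilon$. We also have $\varepsilon^{-1}d^{-2}\le r^{-4}$. Thus, if $u-p\in\mathcal H$ and $p$ is supported in $\{z\ge d\}$, then
$$e(u)\le e(u-p)+r^{-1}\|p\|_1+Cr^{-4}\|p\|_1^2.\tag{4.2}$$

**Lemma 4.2.** *If $Y\in\overline{\Omega_u}$ has depth at least $2d$, then $e(u;B_r(Y))\ge cr^2$.*

*Proof.* Let $y_k=r^{-2}e(u;B_{r_k}(Y))$ with $r_k=(1+2^{-k})r/2$. If $y_0\le\pi/8$, then (2.4), (2.5) and (4.2) give $y_{k+1}\le C4^ky_k^{3/2}$. If $y_0$ were below an absolute constant, $u$ would vanish in $B_{r/2}(Y)$. □

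## 5. An energy estimate at the bow

In Sections 5, 6.1 and 6.2, we assume that for a fixed $\kappa\in(0,1]$ and some $Z\in[1,\kappa L-1]$,
$$u=0\ \text{ in }\{Z<z<\kappa L\},\qquad\text{and}\qquad u^\flat:=u\mathbf 1_{\{z<Z\}}\ \text{ has volume at least }V/2.\tag{5.1}$$
The constants may depend on $\kappa$, but not on $Z$. If $T<\infty$, (5.1) holds with $\kappa=1$, $Z=\max(1,T)$ and $u^\flat=u$. The general case is needed only in Section 7.

We set
$$m=\varepsilon^{3/4-\eta},\qquad X=m^2/\varepsilon=\varepsilon^{1/2-2\eta},$$
and we translate $u$ so that $\int_{\{x>0\}}u^\flat=m$. Let $u_0=\min(x^+,1)\,u^\flat$ and $f=Su_0$. Then $f\ge0$ and $\|f\|_1\le m$.

**Proposition 5.1.** *We have $e(u^\flat;\{x>2\})\lessapprox X$, and $f\lessapprox m$ on $[2,\infty)$.*

The idea is to compare $u$ with a hull whose bow has been removed. A plain cut-off may create too many short waves near the surface. We compensate for them by moving a small part of the hull backwards.

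*Proof.* **Step 1: a local energy.** Let $A=(1-\partial_x)^{3/2}$, with symbol $a(\lambda)=(1-i\lambda)^{3/2}$. We have
$$A^{-1}\phi(x)=\frac2{\sqrt\pi}\int_0^\infty\sqrt t\,e^{-t}\phi(x+t)\,dt,\qquad A=(1-\partial_x)^3A^{-1}.$$
Hence the values of $A^{\pm1}\phi$ on a half-line $(s,\infty)$ depend only on those of $\phi$ there, and $|f(s)|\le C\|Af\|_{L^2(s,\infty)}$. Since $w-|a|^2=O(\lambda)$ at infinity,
$$\mathcal B(\phi,\phi)=\pi\|A\phi\|_2^2+O\big(\|\phi\|_{H^{1/2}}^2+\|\phi\|_1^2\big).\tag{5.2}$$

We introduce the nonincreasing function
$$E(s)=e(u^\flat;\{x>s\})+\frac\pi\varepsilon\int_s^\infty|Af|^2.$$
With $\ell=L^{-2}$, we will prove that for an absolute constant $\theta<1$,
$$E(s+4\ell)\le\theta E(s)+O^*(X),\qquad\text{uniformly for }s\ge1.\tag{5.3}$$
By (2.8) and (4.1), $E(1)\lessapprox\varepsilon^{-1}$. Iterating (5.3) about $L^2/4$ times gives $E(2)\lessapprox X$, which implies the proposition.

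We fix $s\ge1$ and write $E=E(s)$. We may assume that $E\ge X$, and we set $\Gamma=X^{1/4}E^{3/4}$. Let $g=\zeta f$, where $\zeta$ is a smooth cut-off which increases from $0$ at $s$ to $1$ at $s+\ell$. We have $g=\zeta A^{-1}(\mathbf 1_{(s,\infty)}Af)$. Together with (2.7), this gives
$$\|g\|_{H^{3/2}}^2\lessapprox\varepsilon E,\qquad\|g\|_{H^{1/2}}^2\lessapprox m(\varepsilon E)^{1/2}\le\varepsilon\Gamma.\tag{5.4}$$
Nash's inequality $\|v\|_2^2\le C\|v\|_1\|\nabla v\|_2$ holds in the quadrant $\{x>s,\ z>0\}$ by reflection. It yields
$$\int_{\{x>s\}}(u^\flat)^2\le CmE^{1/2}\le C\Gamma,\qquad b^2:=\sup_z\int_s^\infty(u^\flat)^2dx\le Cm^{1/2}E^{3/4}=C\varepsilon^{1/4}\Gamma.\tag{5.5}$$

**Step 2: the competitor.** Let $\chi=\chi_0^3$, where $\chi_0$ is a smooth cut-off which decreases from $1$ at $s+3\ell$ to $0$ at $s+4\ell$. We set
$$h_j=2^j\varepsilon^{1/2},\qquad\tau_j=h_j^{3/4}\qquad(0\le j\le n),$$
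where $n$ is chosen so that $\ell^2/2<h_n\le\ell^2$. Let $\vartheta_j$ be the hat function which equals $1$ at $h_j$ and is supported in $[h_j/2,2h_j]$. The sum of these functions is at most $1$, and it equals $1$ on $[h_0,h_n]$. We define
$$q_j(x,z)=\vartheta_j(z)\min\Big\{\chi(x),\frac{2z|\chi'(x)|}{\tau_j}\Big\},\qquad v=\chi u^\flat+\sum_j\big[(q_ju^\flat)(x+\tau_j,z)-q_ju^\flat\big].$$

Since $\sum q_j\le\chi$, we have $v\ge0$. Moreover, $v=u^\flat$ for $x\le s+2\ell$ and $v=0$ for $x\ge s+4\ell$. With $p=u^\flat-v$, we have $u-p\in\mathcal H$ and $\|p\|_1\le2m$.

Let $I=\{s+2\ell<x<s+4\ell\}$. At each depth, at most two of the $q_j$ are nonzero. We also have $|\nabla q_j|\lessapprox1/\tau_j$, so that
$$\sum_j\int|\nabla q_j|^2(u^\flat)^2\lessapprox\sum_jh_j^{-1/2}b^2\le C\Gamma.$$
Using (5.5) again for the term in $\chi'$, we get, with an absolute constant $C_0$,
$$e(v;I)\le C_0\,e(u^\flat;I)+O^*(\Gamma).\tag{5.6}$$

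**Step 3: the waves of the competitor.** Since $(1-\chi)f=(1-\chi)g$, we have $g-Sp=\chi g+R$, where $R(y)=\int_{\mathbb H}u_0(x,z)\,k_{x,z}(y)\,dxdz$ and
$$k_{x,z}(y)=(\chi(x)-\chi(y))G_z(y-x)+\sum_jq_j(x,z)\big[G_z(y-x+\tau_j)-G_z(y-x)\big].$$
We claim that
$$\|R\|_{H^{3/2}}^2\lessapprox\varepsilon\Gamma.\tag{5.7}$$
Any part of $k_{x,z}$ whose $H^{3/2}$ norm is $\lessapprox1$ contributes $O^*(m)$ to $\|R\|_{H^{3/2}}$. This is acceptable because $m^2=\varepsilon X$, and it settles the range $z>h_n$.

For $z\le h_n$, we use the identity $-xG_z=2zG_z'$ to write $k_{x,z}=-k^1-k^2+\sum_jk_j^3$, where
$$\begin{aligned}k^1&=\big[\chi(y)-\chi(x)-\chi'(x)(y-x)\big]G_z(y-x),\\k^2&=\varrho(x,z)\,G_z'(y-x),\qquad\varrho=2z|\chi'|-\textstyle\sum_j\tau_jq_j\in[0,2z|\chi'|],\\k_j^3&=q_j\big[G_z(y-x+\tau_j)-G_z(y-x)-\tau_jG_z'(y-x)\big].\end{aligned}$$

*The term $k^1$.* By Taylor's formula, $\|k^1\|_{H^1}\lessapprox z^{1/4}$ and $\|k^1\|_{H^2}\lessapprox z^{-1/4}$. Hence $\|k^1\|_{H^{3/2}}\lessapprox1$.

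*The term $k^2$.* Assume first that $h_0\le z\le h_n$ and $\varrho\ne0$. Then $\chi\le Cz^{1/4}|\chi'|$. Since $\chi=\chi_0^3$, this forces $\chi_0\lessapprox z^{1/4}$, and so $\varrho\lessapprox z^{3/2}$. As $\|G_z'\|_{H^{3/2}}\le Cz^{-3/2}$, we get $\|k^2\|_{H^{3/2}}\lessapprox1$.

For $z<h_0$, we use instead $\|G_z'*\phi\|_{H^{3/2}}\le Cz^{-5/4}\|\phi\|_2$. By (5.5), the contribution of this range to $\|R\|_{H^{3/2}}$ is
$$\lessapprox b\int_0^{h_0}z^{-1/4}dz\le C\varepsilon^{3/8}b\le C(\varepsilon\Gamma)^{1/2}.$$

*The terms $k_j^3$.* The contribution of $k_j^3$ has Fourier transform
$$(e^{i\lambda\tau_j}-1-i\lambda\tau_j)\,e^{-\lambda^2h_j/4}\hat F_j,\qquad F_j=\int_{h_j/2}^{h_n}G_{z-h_j/4}*(q_ju^\flat)(\cdot,z)\,dz.$$
Its $H^{3/2}$ norm is at most $C\tau_j^2h_j^{-7/4}\|F_j\|_2=Ch_j^{-1/4}\|F_j\|_2$. We have $q_j\lessapprox h_j^{1/4}$ and $G_{z-h_j/4}\le\sqrt2\,G_z$. Hence
$$0\le F_j\lessapprox h_j^{1/4}f_1,\qquad f_1=S(u^\flat\mathbf 1_{\{x>s+3\ell\}}).$$
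Now $f_1\le g$ on $[s+\ell,\infty)$, $f_1\le Cm/\ell$ elsewhere, and $\|f_1\|_1\le m$. Therefore $\|f_1\|_2\lessapprox\|g\|_2+m\lessapprox(\varepsilon\Gamma)^{1/2}$. There are $O(L)$ indices $j$, so (5.7) is proved.

In Fourier variables, the commutator $[A,\chi]$ has the kernel
$$\widehat{\chi'}(\lambda-\mu)\,\frac{a(\lambda)-a(\mu)}{2\pi i(\lambda-\mu)}.$$
The quotient is bounded by $C(1+|\lambda-\mu|)^{1/2}(1+|\mu|)^{1/2}$. Young's inequality then gives $\|[A,\chi]g\|_2\lessapprox\|g\|_{H^{1/2}}$. Thus $\|A(\chi g+R)-\chi Ag\|_2^2\lessapprox\varepsilon\Gamma$. We have $Ag=Af$ on $(s+\ell,\infty)$ and $\|g-Sp\|_1\le3m$, so (5.2) and (5.4) give
$$\mathcal B(g-Sp,g-Sp)-\mathcal B(g,g)\le-\pi\int_{s+4\ell}^\infty|Af|^2+O^*\big(\varepsilon\sqrt{\Gamma E}\big).\tag{5.8}$$

**Step 4: the rest of the ship.** We claim that
$$|\mathcal B(Su-g,Sp)|\lessapprox m^2.\tag{5.9}$$
Let $0<t\le1/10$ and $\lambda_0=\varepsilon^{-t}$. We split the integral which defines $\mathcal B$ by means of $\beta(\lambda/\lambda_0)$.

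At low frequencies, $g$ contributes at most $C\lambda_0^4m^2$. The contribution of $Su$ is
$$\varepsilon\int_{\mathbb R}\big(k*\Phi(\cdot,\lambda_0^{-2})\big)\,Sp\,dx,\qquad\hat k(\lambda)=\beta(\lambda/\lambda_0)e^{\lambda^2/\lambda_0^2}.$$
Since $\|k\|_1$ does not depend on $\lambda_0$, Lemma 4.1 shows that this is $O^*(\lambda_0^6\varepsilon^{3/4}m)$.

For the high frequencies, we note that $Su-g=S(u-u_0)+(1-\zeta)f$. We regard the last term as a measure on $\{z=0\}$. Then $Su-g=S\nu$, where $\nu\ge0$ has mass at most $V$ and is carried by $\{x\le s+\ell\}\cup\{z\ge1\}$. The function $p$ is supported in $\{x\ge s+2\ell\}$. The two interact through the kernel $\mathcal K(x-x',z+z')$, where
$$\mathcal K(\xi,h)=\int_1^\infty\big(1-\beta(\lambda/\lambda_0)\big)w(\lambda)e^{-\lambda^2h}\cos(\lambda\xi)\,d\lambda.$$
(To exchange the integrals, insert a factor $e^{-\delta\lambda^2}$ and let $\delta\to0$.)

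For $N\ge5$, integrating by parts $N$ times gives $|\mathcal K|\le C_N\lambda_0^{4-N}|\xi|^{-N}$, uniformly in $h>0$. For $h\ge1$, we also have $|\mathcal K|\le C_N\lambda_0^{4-N}$. The high frequencies thus contribute at most $C_NVm\ell^{-N}\lambda_0^{4-N}$, which is less than $m^2$ if $N$ is large. Since $t$ is arbitrary, (5.9) follows.

**Step 5: conclusion.** We have
$$W(u-p)-W(u)=\mathcal B(g-Sp,g-Sp)-\mathcal B(g,g)-2\mathcal B(Su-g,Sp),$$
and $K\|p\|_1\lessapprox m\le X$. We insert (5.6), (5.8) and (5.9) into (3.1) and use Young's inequality:
$$\begin{aligned}E(s+4\ell)&\le C_0\,e(u^\flat;I)+O^*(X^{1/8}E^{7/8})\\&\le C_0\big(E(s)-E(s+4\ell)\big)+\tfrac12E(s)+O^*(X).\end{aligned}$$
This is (5.3) with $\theta=(C_0+\frac12)/(C_0+1)$. □

## 6. Detached bulbs

### 6.1. Structure of the bow

**Definition 6.1.** A connected component $\omega$ of $\Omega_u$ is a *$\gamma$-bulb* if the following three conditions hold.

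1. It lies in a disc of radius at most $\varepsilon^{1/4-\gamma}$, which is contained in $\{z>\varepsilon^\gamma\}$ and whose boundary does not meet $\overline{\Omega_u}$.
2. Its area is at least $\varepsilon^{1/2+\gamma}$.
3. There is a disc $B$ such that $|B|=|\omega|$ and $|\omega\triangle B|\le\varepsilon^{1/25}|\omega|$.

**Lemma 6.2.** *The volume of $u^\flat$ in $\{x>2,\ z<4d\}$ is at most $\varepsilon^{3/4}$.*

*Proof.* We tile $(2,\infty)\times(0,\sqrt d)$ by squares $Q_i$ of side $\sqrt d$. Let $\mu_i$ be the volume of $u^\flat$ in $Q_i\cap\{z<4d\}$. For $(x,z)$ in this set, the integral of $G_z(\cdot-x)$ over the horizontal projection of $Q_i$ is at least an absolute constant. Proposition 5.1 therefore gives $\mu_i\lessapprox\sqrt d\,m$.

It also gives $e(u;Q_i)\le d/2$, so that $\mu_i^{2/3}\le Ce(u;Q_i)$ by (2.4). Hence
$$\sum_i\mu_i\lessapprox(\sqrt d\,m)^{1/3}X=\varepsilon^{3/4+\eta/6}.\qquad\square$$

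Let $\Omega^*=\Omega_{u^\flat}\cap\{x\ge3,\ z\ge4d\}$.

**Lemma 6.3.** *Every component of $\Omega_u$ which meets $\Omega^*$ is a $100\eta$-bulb.*

*Proof.* Let $Y\in\Omega^*$, let $\omega$ be its component, and let $\rho=\varepsilon^{1/4-50\eta}$. Suppose that $\overline{\Omega_u}$ meets every circle of center $Y$ and of radius less than $\rho$. Then there are at least $\rho/(3r)$ disjoint discs of radius $r$ centered in $\overline{\Omega_u}\cap B_\rho(Y)$. Lemma 4.2 and Proposition 5.1 give
$$\varepsilon^{1/2-4\eta}=\rho r\lessapprox\varepsilon^{1/2-2\eta},$$
which is false. This proves condition 1. In particular, $u\mathbf 1_\omega\in H_0^1(\omega)$.

Let $\mu=\int_\omega u$, so that $0<\mu\le m$. From (2.2) and from (4.2) with $p=u\mathbf 1_\omega$, we get
$$\sigma\mu^{2/3}\le e(u;\omega)\le\mu/r+C\mu^2/r^4,$$
whence $\mu\ge cr^3$.

Next, we replace $u\mathbf 1_\omega$ by an optimal paraboloid $\varphi$ of volume $\mu$. Let $t=\varepsilon^{1/8}$. We place the center of $\varphi$ in $B_t(Y-(0,3t))$, so that its support lies in $\Sigma\cap B_{5t}(Y)$. By averaging over the center and using Proposition 5.1, we can achieve
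$$\|\nabla u\|_{L^2(\Omega_\varphi)}\|\nabla\varphi\|_2\lessapprox\mu^{2/3}t^{-1}X^{1/2}=\varepsilon^{1/8-\eta}\mu^{2/3}.$$

The function $p=u\mathbf 1_\omega-\varphi$ has integral zero and is supported in $B_{5t}(Y)\subset\{z\ge2d\}$. In that region, $|\nabla\Phi|\le C/(rd)$ by the heat equation. We also have $|T_p(\lambda)|\le Ct\mu\lambda^2e^{-\lambda^2d}$ for $\lambda\ge1$. Using $\mu\le m$, we obtain
$$\Big|\int\Phi p\Big|+\frac{W(p)}\varepsilon+K\|p\|_1\lessapprox\frac{t\mu}{rd}+\frac{t^2\mu^2}{\varepsilon d^4}+\mu\le C\varepsilon^{1/8-62\eta}\mu^{2/3}.$$
Thus (3.1) yields $e(u;\omega)\le(\sigma+\varepsilon^{1/10})\mu^{2/3}$. Comparing with (2.2), we see that $|\omega|$ is comparable to $\mu^{2/3}$ and that
$$|\omega|^2\mu^{-2}\int_\omega|\nabla u|^2\le8\pi+C\varepsilon^{1/10}.$$
The first fact gives $|\omega|\ge cr^2$, hence condition 2. The second fact and (2.3) give condition 3. □

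### 6.2. The number of bulbs

We use two classical facts about a nonzero real polynomial $P$ of degree at most $n$.

* *Remez's inequality* [3, Section 5.1]. Let $I$ be an interval and $0<t\le1/2$. If $|P|\le1$ on $I$ outside a set of measure at most $t|I|$, then $|P|\le e^{Cn\sqrt t}$ on $I$.
* For $M>0$, the set $\{x\in\mathbb R:|P'/P|\ge M\}$ has measure at most $Cn/M$. This is the weak type inequality for the Hilbert transform [12], applied to a sum of at most $n$ Dirac masses and Poisson kernels.

Let $\mathcal X$ be a maximal subset of the horizontal projection of $\Omega^*$ whose points are at mutual distance at least $1$. By Lemma 3.2, it has a finite number $N\ge0$ of elements.

**Lemma 6.4.** *For small $\varepsilon$, we have $N+1\ge c(\kappa,\eta)L/Z$, with $c(\kappa,\eta)>0$.*

*Proof.* Let $u_1$ be $u^\flat$ with its part in $\{x\ge3,\ z<4d\}$ removed, and let $F=G_1*Su_1\ge0$. The horizontal projection of the support of $u_1$ lies in
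$$\mathcal Z=(-\infty,3]\cup\bigcup_{\xi\in\mathcal X}[\xi-1,\xi+1].$$

We first approximate $F$ by polynomials. Let $k=2/\sqrt\kappa$ and define $F_0$ by $\hat F_0=\beta(\lambda/k)e^{-\lambda^2}T_{u^\flat}$. By (5.1), $|T_u-T_{u^\flat}|\le V\varepsilon^4$ for $|\lambda|\ge k$. Moreover, $(1-\beta(\lambda/k))e^{-\lambda^2}T_u$ is the Fourier transform of $\varepsilon\,\phi*\Phi(\cdot,d_0)$, where $\phi$ is the Schwartz function given by
$$\hat\phi(\lambda)=\frac{(1-\beta(\lambda/k))\,e^{-(1-d_0)\lambda^2}}{\pi w(|\lambda|)}.$$
Lemmas 4.1 and 6.2 therefore give $|F-F_0|+|F''-F_0''|\lessapprox\varepsilon^{3/4}$ on $\mathbb R$.

Let $I\subset[0,\infty)$ be any interval of length $L$. Let $P$ be the Taylor polynomial of $F_0$ of degree $n=\lceil8kL\rceil$ at the midpoint of $I$. Since $|F_0^{(j)}|\le CV(2k)^j$ for all $j$, the Taylor remainders of $F_0$ and $F_0''$ are less than $\varepsilon$ on $I$. Thus
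$$|F-P|+|F''-P''|\le\delta:=\varepsilon^{3/4-\eta/4}\qquad\text{on }I.$$

Next, we show that $P$ is small on most of $I$ when $N$ is small. Let $M\ge1$. For $1\le h\le2Z$ and $|x|\ge12MZ$, we have
$$\frac{G_h''(x)}{G_h(x)}=\frac{x^2}{4h^2}-\frac1{2h}\ge4M^2.$$
Hence $F''\ge4M^2F$ at every point whose distance to $\mathcal Z$ is at least $12MZ$. If $|P|>4\delta$ at such a point of $I$, then $P>4\delta$ and
$$P''\ge4M^2(P-\delta)-\delta\ge M^2P.$$
Except at finitely many points, this implies $|P'/P|\ge M$ or $|P''/P'|\ge M$. Therefore
$$|\{x\in I:|P|>4\delta\}|\le26MZ(N+1)+Cn/M.$$

We choose $t=t(\kappa,\eta)\le1/2$ so that the factor in Remez's inequality is at most $\varepsilon^{-\eta/4}$. We then choose $M=M(\kappa,\eta)$ so that $Cn/M\le tL/2$.

Assume by contradiction that $26MZ(N+1)\le tL/2$. Remez's inequality gives $F\le5\varepsilon^{3/4-\eta/2}$ on $I$, hence on the whole of $[0,\infty)$. For any $x_0$, the volume of $u_1$ in $\{|x-x_0|\le3\}$ is at most $C\sqrt Z\,F(x_0)$. Taking $x_0\in\mathcal X\cup\{0\}$ and using Lemma 6.2, we obtain
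$$\varepsilon^{3/4-\eta}=m\le C(N+1)\sqrt Z\,\varepsilon^{3/4-\eta/2}+\varepsilon^{3/4}\le CL\,\varepsilon^{3/4-\eta/2}.$$
This is false for small $\varepsilon$. □

### 6.3. The main result

**Theorem 6.5.** *Let $0<\gamma\le1/100$. There is a constant $c_\gamma>0$ with the following property. For every $V>0$ and every finite $T>0$, there is $\varepsilon_0=\varepsilon_0(V,T,\gamma)>0$ such that, if $\varepsilon<\varepsilon_0$ and $u$ is any solution of $(\mathcal Q)$, there exist $x_-<x_+$ for which:*

1. *the volume of $u$ in each of the regions $\{x<x_-\}$ and $\{x>x_+\}$ is at most $\varepsilon^{3/4-\gamma}$;*
2. *each of these regions contains at least*
$$\frac{c_\gamma}{1+T}\log\frac1\varepsilon$$
*$\gamma$-bulbs, at mutual horizontal distances at least $1/2$.*

*In particular, neither $\Omega_u$ nor its closure is connected.*

*Proof.* We take $\eta=\gamma/100$. Assumption (5.1) holds with $\kappa=1$ and $Z=\max(1,T)$. Let $x_+$ be such that $\int_{\{x>x_+\}}u=m$. By Lemma 6.3, each point of $\mathcal X$ is the abscissa of a point of a $\gamma$-bulb contained in $\{x>x_+\}$. These bulbs have diameter less than $1/4$, so they are distinct and $1/2$ apart. Lemma 6.4 gives their number.

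The same argument applied to $u(-x,z)$ provides $x_-$. We have $x_-<x_+$ because $2m<V$. □

## 7. The case of an unlimited draft

We now take $T=\infty$. The hull may then sink, as in [6, Theorem 3.5], and we make no claim about existence. We let $u$ be a solution, if there is one. Sending an optimal paraboloid to infinite depth shows that
$$\mathcal J(u)\le\sigma V^{2/3}.\tag{7.1}$$

### 7.1. Removal of deep parts

The waves of a deep part of the hull can be reproduced cheaply by small cones near the surface.

**Lemma 7.1.** *Let $0<a\le1$, and let $\varepsilon$ be small in terms of $a$ and $V$. Let $p\ge0$ be supported in $\{|x|\le L,\ z\ge aL\}$, with $u-p\in\mathcal H$ and $\mu=\int p$. Then*
$$e(u)\le e(u-p)+\varepsilon^{a/13}\mu^{2/3}+C(V)\mu.$$

*Proof.* We may assume that $\mu>0$. Let $k=3/\sqrt a$ and $\rho=(\varepsilon^{a/5}\mu)^{1/3}$. Let $\varphi$ be the cone of radius $\rho$ and of unit volume centered at $(0,z_0)$, where $z_0\in[1,2]$. On $[-k-1,k+1]$, the function $1/T_\varphi$ and each of its derivatives are uniformly bounded.

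Let $0\le\beta_1\le1$ be smooth, even, supported in $\{\frac12<|\lambda|<k+1\}$ and equal to $1$ for $1\le|\lambda|\le k$. We define a real function $g_1$ by $\hat g_1=\beta_1T_p/T_\varphi$. On the support of $\beta_1$,
$$|T_p^{(N)}|\le C_N\,\mu\sup_{z\ge aL}(L+z)^Ne^{-z/4}\le C_N\rho^3.$$
Hence $|g_1(x)|\le C_N\rho^3(1+|x|)^{-N}$ for all $N$. The function
$$g=g_1+\sum_{i\in\mathbb Z}\Big(\max_{[i,i+1]}|g_1|\Big)\psi(\cdot-i)$$
is nonnegative and obeys the same bounds. It satisfies $\hat g=\hat g_1$ for $|\lambda|\ge1$.

Let $x_i=x_0+i/L$ with $x_0\in[0,1/L]$, and set
$$q(x,z)=\frac1L\sum_{|x_i|\le\varepsilon^{-a/20}}g(x_i)\,\varphi(x-x_i,z).$$
If the sum ran over all $i\in\mathbb Z$, Poisson's formula would give $T_q=\beta_1T_p$ on $[1,L]$. The omitted terms have volume at most $\varepsilon^2\mu$. We also have $|T_q|\le C\rho^3e^{-\lambda^2/2}$ and $|T_p|\le\mu e^{-\lambda^2aL}$. Altogether,
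$$W(p-q)\le\varepsilon^2\mu^2,\qquad\|q\|_1\le\mu.$$

The cones are disjoint, and each one contributes at most $C\rho^2$ to $e(q)$. Hence $e(q)\le CL\varepsilon^{-a/20}\rho^2$. By averaging, we can choose $(x_0,z_0)$ so that $\int_{\Omega_q}|\nabla u|^2\le\pi\rho^2L\,e(u)$. It follows that
$$e(u-p+q)\le e(u-p)+CL\,\varepsilon^{a/12}\mu^{2/3}.$$
We conclude by applying (3.1) to $v=u-p+q$. Indeed, by (7.1) and the Cauchy-Schwarz inequality, the last three terms of (3.1) are at most $C(V)\mu$. □

**Lemma 7.2.** *There is $e_1=e_1(V)>0$ such that the following holds for $0<a\le1$ and for $\varepsilon$ small in terms of $a$ and $V$. If $Y$ has depth at least $2aL$ and $e(u;B_{aL}(Y))\le e_1$, then $Y\notin\Omega_u$.*

*Proof.* Let $y_j=e(u;B_{aL-j}(Y))$ for $j\le aL/2$. By (2.4), (2.5) and Lemma 7.1,
$$y_{j+1}\le C(V)\big(y_j^{1/2}+\varepsilon^{a/13}\big)y_j.$$
If $e_1$ is small, then $y_{j+1}\le y_j/2$. After $\lceil aL/4\rceil$ steps, we have $y_j\le\varepsilon^{a/6}$. From then on, $y_{j+1}\le\varepsilon^{a/14}y_j$, so that $y_j\le\varepsilon$ after $\lceil14/a\rceil$ further steps. Since $\varepsilon\ll r^2$, Lemma 4.2 shows that $Y\notin\Omega_u$. □

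### 7.2. Nonexistence of an optimal connected ship

**Theorem 7.3.** *Let $T=\infty$, $V>0$, $0<\gamma\le1/100$ and $N_0\in\mathbb N$. If $\varepsilon$ is small in terms of $V$, $\gamma$ and $N_0$, then either $(\mathcal Q)$ has no solution, or every solution has at least $N_0$ $\gamma$-bulbs.*

*Proof.* Let $\eta=\gamma/100$ and $n=\lceil\sigma V^{2/3}/e_1\rceil$. We set $a_0=1$, and we choose $a_1,\dots,a_n>0$ successively so that
$$a_{j+1}\le\frac{a_j}8,\qquad\frac{c(a_j/2,\eta)}{2a_{j+1}}\ge N_0+1,$$
where $c(\cdot,\cdot)$ is the constant of Lemma 6.4.

Let $u$ be a solution. By (7.1), one of the layers $\{a_{j+1}L<z<a_jL\}$ carries an energy $e$ of at most $e_1$. Lemma 7.2 with $a=a_{j+1}$ shows that $u=0$ in $\{Z<z<\kappa L\}$, where $Z=2a_{j+1}L$ and $\kappa=a_j/2$.

Let $tV$ be the volume of $u^\flat$. We apply (2.2) to the even reflection of $u^\flat$ and to $u-u^\flat$. Together with (7.1), this gives
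$$2^{-1/3}t^{2/3}+(1-t)^{2/3}\le1.$$
Since $(1-t)^{2/3}\ge1-t$, we have $t=0$ or $t\ge1/2$.

If $t=0$, then (2.2) and (7.1) force $W(u)=0$, so that $T_u=0$ on $(1,\infty)$. By Lemma 3.2, $T_u$ is analytic on $(0,\infty)$. This contradicts $T_u(0^+)=V$.

Thus (5.1) holds, with $\kappa$ in a finite set which does not depend on $\varepsilon$. Lemmas 6.3 and 6.4 provide $N_0$ distinct $\gamma$-bulbs. □

We call a hull $v\in\mathcal H$ *connected* if it is continuous in $\Sigma$ and $\Omega_v$ is connected.

**Corollary 7.4.** *Let $V>0$ and $0<T\le\infty$. If $\varepsilon$ is small in terms of $V$ and $T$, then $\mathcal J$ has no minimizer among the connected hulls of volume $V$.*

*Proof.* By Theorems 6.5 and 7.3, no solution of $(\mathcal Q)$ is connected. It is therefore enough to show that the infimum over connected hulls equals the infimum of $(\mathcal Q)$.

Assume first that $T<\infty$, and let $u$ be a solution. We approximate $u$ in $H^1\cap L^1$ by keeping finitely many of its components. We then add $t\phi$, where $0\le\phi\in C_c^\infty(\Sigma)$ is such that $\{\phi>0\}$ is connected, has small area and meets each of these components. We normalize the volume and let $t\to0$. By (2.6) and (2.8), this gives connected hulls whose resistance is arbitrarily close to $\mathcal J(u)$.

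For $T=\infty$, truncation shows that the infimum of $(\mathcal Q)$ is the limit of the minima for finite drafts. The claim follows from the first case. □

## References

[1] S. Alama, L. Bronsard, R. Choksi, and I. Topaloglu. Droplet breakup in the liquid drop model with background potential. arXiv:1708.04292, 2017.

[2] H. W. Alt and L. A. Caffarelli. Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.*, 325:105–144, 1981.

[3] P. Borwein and T. Erdélyi. *Polynomials and polynomial inequalities*, volume 161 of *Graduate Texts in Mathematics*. Springer, New York, 1995.

[4] L. Brasco, G. De Philippis, and B. Velichkov. Faber-Krahn inequalities in sharp quantitative form. *Duke Math. J.*, 164(9):1777–1831, 2015.

[5] J. Dambrine and M. Pierre. Regularity of optimal ship forms based on Michell's wave resistance. *Appl. Math. Optim.*, 82, 2020.

[6] J. Dambrine and M. Pierre. Continuity with respect to the speed for optimal ship forms based on Michell's formula. *Math. Control Relat. Fields*, 13, 2023. (Numbering as in the preprint version.)

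[7] J. Dambrine, M. Pierre, and G. Rousseaux. A theoretical and numerical determination of optimal ship forms based on Michell's wave resistance. *ESAIM Control Optim. Calc. Var.*, 22(1):88–111, 2016.

[8] T. Inui. Wave-making resistance of ships. *Trans. SNAME*, 70, 1962.

[9] H. Knüpfer and C. B. Muratov. On an isoperimetric problem with a competing nonlocal term I: The planar case. *Comm. Pure Appl. Math.*, 66, 2013.

[10] A. A. Kostyukov. *Theory of ship waves and wave resistance*. Effective Communications Inc., Iowa City, 1968.

[11] B. F. Logan. *Properties of high-pass signals*. PhD thesis, Columbia University, 1965.

[12] L. H. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.*, 52:1082–1086, 1946.

[13] J. H. Michell. The wave resistance of a ship. *Phil. Mag.*, 5(45):106–123, 1898.

[14] V. G. Sizov. The seminar on ship hydrodynamics, organized by Professor M. G. Krein. In *Differential operators and related topics, Vol. I*, volume 117 of *Oper. Theory Adv. Appl.*, pages 9–20. Birkhäuser, Basel, 2000.

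[15] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.

[16] W. C. S. Wigley. The theory of the bulbous bow and its practical application. *Trans. North East Coast Inst. Engineers and Shipbuilders*, 52, 1936.

[17] B. Yim. Some recent developments in theory of bulbous ships. Technical Report 117-6, Hydronautics Inc., 1964.
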